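# How Much Variance Can Bias Buy? A Unified Answer for Noise-Free Two-Class Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Domingos's definitions give bias and variance a meaning under any loss function, but they do not say how much variance a learner can shed by tolerating bias. We answer this question for noise-free learning of two-class concepts from $n$ examples, with predictions in $[0,1]$ and in the worst case over targets and distributions. The class has at least three concepts and finite VC dimension $d$. The loss is any nondecreasing, left-continuous, doubling function of the error $|t-y|$ that vanishes only at zero. For bias budgets between a large multiple of $1/n$ and a small constant, we determine the least attainable variance, up to factors depending on the class and the loss.

Under zero-one loss, and under $|t-y|^\alpha$ with $\alpha<2$, it is $\Theta(d/n)$ throughout this range, so bias buys only a constant factor. At a fixed budget it has order $n^{-\alpha/2}$ for $\alpha>2$. Squared loss is the critical case, with order $1/(n\log^2 n)$ if the Littlestone dimension is finite and $1/(n\log n)$ otherwise. For general losses, two integral tests decide whether bias buys more than a constant factor. For zero-one loss and $n\ge d\ge2$, the lower bound extends to every classifier learner whose average bias is always below 1.

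**Keywords:** Bias, variance, loss functions, lower bounds, VC dimension, ensembles

## 1 Introduction

A learner whose predictions depend too much on its training set is usually repaired by making it more biased. Trees are pruned, neighborhoods are enlarged, and models are trained on small subsamples and averaged. Domingos (2000) supplied a common language for such repairs by defining bias and variance for an arbitrary loss function. Part of his motivation was the intuition that every generalization problem involves a trade-off between the two. His theorems relate the loss of a given learner to its bias and variance. They leave open which combinations of bias and variance any learner can attain.

We study this question for two-class concepts without noise. (Domingos also takes the noise to be zero in his experiments.) The best worst-case zero-one loss is known to have order $d/n$. Variance never exceeds expected loss, so variance $O(d/n)$ is attainable. The classical lower bound, however, says nothing about the variance of a learner that is allowed a much larger bias, and one might expect such a learner to be far more stable.

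Whether it can be depends on the loss. Under zero-one or absolute loss, raising the bias budget from order $d/n$ to a small constant leaves the least worst-case variance at order $d/n$. Under squared loss the variance falls by one or two logarithmic factors, according to the concept class. Under higher powers it falls polynomially. All of these are cases of one formula. As evidence about an example accumulates, the main prediction must travel from one class to the other, and the least variance is the cost of the best way to divide this trip into steps.

Section 2 states the formula and proves it by an ensemble construction and two lower bounds. Section 3 evaluates it for particular losses and strengthens it for zero-one loss. We close with related work and open questions.

## 2 A Unified Trade-off

Let $\mathcal H$ be a class of at least three functions from a set of examples to $\{0,1\}$. Let $d$ be its VC dimension and $\ell\ge d$ its Littlestone dimension. Unless stated otherwise, $d$ is finite.

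A *problem* consists of a target $h\in\mathcal H$ and a distribution over examples. To avoid questions of measurability, distributions have countable support. The true value of $x$ is $t=h(x)$. A learner receives $n$ independent labeled examples and predicts $y\in[0,1]$ on a test example $x$. The symbols $E_D$ and $P_D$ refer to the training set together with any internal randomness of the learner.

**Definition 1** *(Domingos, 2000) The* main prediction *$y_m$ minimizes $E_D[L(y,y')]$ over $y'\in[0,1]$. The* bias *on $x$ is $B(x)=L(t,y_m)$, and the* variance *on $x$ is $V(x)=E_D[L(y_m,y)]$.*

Ties may be broken in any way. We write $\bar B=E_x[B(x)]$ and $\bar V=E_x[V(x)]$.

**Definition 2** *The* least variance *$V^*(n,b)$ at bias budget $b$ is the infimum of those $v$ for which some learner has $\bar B\le b$ and $\bar V\le v$ on every problem.*

**Definition 3** *A loss is* regular *if $L(t,y)=\varphi(|t-y|)$, where $\varphi$ is nondecreasing and left-continuous, $\varphi(0)=0$, $\varphi(u)=1$ for $u\ge1$, and $\varphi(2u)\le\Gamma\varphi(u)$ for some constant $\Gamma$ and all $u\ge0$.*

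Errors never exceed 1, so the condition for $u\ge1$ is only a normalization. Zero-one loss and all the power losses $|t-y|^\alpha$, $\alpha>0$, are regular. Since $\varphi$ is lower semicontinuous, main predictions exist.

From now on the loss is regular, and $c,C$ denote positive constants that depend only on $\Gamma$. With $p=\max(1,\log_2\Gamma)$, repeated doubling gives

$$\varphi(\lambda u)\le\Gamma\lambda^p\varphi(u)\qquad(\lambda\ge1).\tag{1}$$

**Definition 4** *A* staircase *with $K$ steps is a sequence $\delta_1\ge\dots\ge\delta_K\ge0$ with sum 1. Minimizing over such staircases, let*

$$F_{\max}(K)=\min_\delta\ \max_j\ j^2\varphi(\delta_j),\qquad F_{\rm sum}(K)=\min_\delta\ \sum_j j\,\varphi(\delta_j).$$

Non-integer arguments are rounded up. Both quantities lie in $(0,1]$ and are nonincreasing in $K$. Our goal is to show that, up to constant factors and for the range of $b$ given in Theorem 4,

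$$V^*(n,b)\asymp\begin{cases}F_{\max}(\sqrt{nb})/n&\text{if }\ell<\infty,\\ F_{\rm sum}(\sqrt{nb})/n&\text{if }\ell=\infty.\end{cases}\tag{2}$$

We will use a scaling property. If $z_1,\dots,z_K\ge0$ have sum at least $1/\lambda$, with $\lambda\ge1$, then

$$F_{\max}(K)\le\Gamma\lambda^p\max_j j^2\varphi(z_j),\qquad F_{\rm sum}(K)\le\Gamma\lambda^p\sum_j j\,\varphi(z_j).\tag{3}$$

To see this, sort the $z_j$ in decreasing order, which increases neither right-hand side, then normalize them and apply Equation 1. The first $K$ steps of a staircase with $K'\ge K$ steps sum to at least $K/K'$. Equation 3 therefore also shows that changing $K$ by a constant factor changes $F_{\max}$ and $F_{\rm sum}$ by at most a constant factor.

### 2.1 An Ensemble That Trades Bias for Variance

The construction uses three known results.

- The one-inclusion classifier, trained on $r$ examples, has expected error at most $d/(r+1)$ on every problem (Haussler, Littlestone & Warmuth, 1994).
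- There is an online classifier that makes at most $\ell$ mistakes on any sequence labeled by a member of $\mathcal H$ (Littlestone, 1988).
- For i.i.d. centered variables $\xi_i$ and $q\ge2$, we have $E|R^{-1/2}\sum_{i\le R}\xi_i|^q\le C_qE|\xi_1|^q$, with $C_q$ depending only on $q$ (the Marcinkiewicz–Zygmund inequality).

**Theorem 1** *Let $K$ be a positive integer with $K^2\le n$. Some learner has $\bar B\le CdK^2/n$ and $\bar V\le CdF_{\rm sum}(K)/n$ on every problem. If $\ell<\infty$, some learner has $\bar B\le C\ell K^2/n$ and $\bar V\le C\ell F_{\max}(K)/n$ on every problem.*

*Proof.* Fix a staircase $\delta$. The ensemble has levels $g=0,\dots,\lfloor\log_2K\rfloor$. At level $g$, take $4^g$ disjoint blocks of $r_g=\lfloor n/4^g\rfloor$ training examples. Train a base classifier on each block, with independent internal randomness. Let $f_g$ be the fraction of these classifiers that predict 1 on $x$.

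Round each nonzero $\delta_{2^g}$ up to the nearest power of two, $s_g$. Discard the levels with $\delta_{2^g}=0$, and among levels with equal $s_g$ keep only the highest. For the set $G$ of remaining levels,

$$1=\sum_j\delta_j\le\sum_g2^g\delta_{2^g}\le2\sum_{g\in G}2^gs_g.$$

Let the weights $w_g$, $g\in G$, be proportional to $2^gs_g$ and sum to 1. Then $w_g\le2^{g+1}s_g$. The learner predicts

$$y=\sum_{g\in G}w_g\psi(f_g),\qquad\text{where }\psi(f)=\min(1,\max(0,3f-1)).$$

Fix a problem and a test example. Let $e_g$ be the probability that one base classifier of level $g$ errs on it. We have $\psi(f_g)=t$ unless more than a third of the votes are wrong, so $P_D(\psi(f_g)\ne t)\le3e_g$ by Markov's inequality. Since $|t-y_m|\le2\max(|t-y|,|y-y_m|)$ and $V(x)\le E_D[L(t,y)]$,

$$B(x)\le2\Gamma E_D[L(t,y)]\le2\Gamma P_D(y\ne t)\le6\Gamma\sum_ge_g.\tag{4}$$

For the variance, put $Z_g=2^g|\psi(f_g)-\psi(E_D[f_g])|$. Then

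$$P_D(Z_g\ne0)\le3e_g,\qquad E_D[Z_g^{2p}]\le Ce_g.\tag{5}$$

The first bound is trivial if $e_g>1/3$, and otherwise holds because $\psi(E_D[f_g])=t$. The second follows from the Marcinkiewicz–Zygmund inequality, because $\psi$ is 3-Lipschitz and a centered vote has absolute moment of order $2p$ at most $e_g$.

Let $M$ be the maximum of $s_g\max(1,Z_g^2)$ over the $g\in G$ with $Z_g\ne0$, or zero if there are none. For these $g$ we have $s_gZ_g\le\sqrt{Ms_g}$, and the $s_g$ are distinct powers of two, each at most $M$. Thus the nonrandom value $y_0=\sum_{g\in G}w_g\psi(E_D[f_g])$ satisfies

$$|y-y_0|\le2\sum_{g\in G}s_gZ_g\le\frac{2M}{1-2^{-1/2}}\le8M.$$

By Equation 1,

$$\varphi(8M)\le C\sum_{g\in G}\varphi(\delta_{2^g})\big(\mathbf 1[Z_g\ne0]+Z_g^{2p}\big).$$

The main prediction does at least as well as $y_0$. Let $\epsilon_g=E_x[e_g]$. Equations 4 and 5 now give

$$\bar B\le C\sum_g\epsilon_g,\qquad\bar V\le C\sum_g\varphi(\delta_{2^g})\,\epsilon_g.\tag{6}$$

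No independence between levels was needed.

For the first claim, use the one-inclusion classifier, so that $\epsilon_g\le4^gd/n$. We have $\sum_g4^g\le2K^2$. Grouping the indices $j\in(2^{g-1},2^g]$ gives $\sum_g4^g\varphi(\delta_{2^g})\le4\sum_jj\varphi(\delta_j)$. It remains to choose $\delta$ optimal for $F_{\rm sum}$.

For the second claim, let the base classifier of level $g$ run the online classifier on the first $r$ examples of its block, with $r$ a uniformly random integer in $(\lfloor r_g/4\rfloor,r_g]$. These ranges are disjoint, and the $g$th contains at least $3n/(8\cdot4^g)$ integers. The expected errors of the online classifier after $r=0,1,2,\dots$ examples sum to at most $\ell$. Hence $\sum_g4^{-g}\epsilon_g\le3\ell/n$. Choose $\delta$ optimal for $F_{\max}$, so that $\varphi(\delta_{2^g})\le4^{-g}F_{\max}(K)$. Since $4^g\le K^2$, Equation 6 yields both bounds. □

### 2.2 Lower Bounds

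Both lower bounds follow the main prediction along the path

$$\Theta=\{-K,\dots,-1,1,\dots,K\},$$

whose $2K-1$ edges join consecutive elements. The *index* $j(e)$ of an edge is the smaller absolute value of its endpoints. At most three edges share an index.

Suppose that two random predictions $y,y'$ can be coupled so that $|y-y'|\le\gamma$ with probability at least $1/4$. Let their main predictions differ by $\Delta$, and let their variances be $V,V'$. On that event, one of the two is at least $(\Delta-\gamma)/2$ from its own main prediction. Therefore

$$V+V'\ge\tfrac14\,\varphi\big((\Delta-\gamma)_+/2\big).\tag{7}$$

Couplings will come from the standard bound

$$\mathrm{TV}(P^n,Q^n)^2\le n\,\mathrm{Hel}^2(P,Q),\qquad\mathrm{Hel}^2(P,Q)=\sum_\omega\big(\sqrt{P(\omega)}-\sqrt{Q(\omega)}\big)^2,\tag{8}$$

where TV denotes total variation distance.

**Theorem 2** *Let $k=\max(1,d-1)$, and let $K$ be a positive integer with $kK^2\le4n$. If $b\le kK^2/(128\Gamma^2n)$, then $V^*(n,b)\ge ckF_{\max}(K)/n$.*

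*Proof.* There are examples $x_0,\dots,x_k$ such that, with one fixed label on $x_0$, the class realizes every labeling of the others. For $d\ge2$, take a shattered set. For $d=1$, use the fact that among three distinct concepts, two are not complementary.

For $\theta\in\Theta^k$, give $x_i$ probability $\theta_i^2/(8n)$, and give it label 1 exactly when $\theta_i>0$. The remaining probability, which is at least $1/2$, goes to $x_0$.

Moving one $\theta_i$ along an edge changes the distribution of a labeled example by $\mathrm{Hel}^2\le1/(4n)$. This is immediate for the edge $\{-1,1\}$. On any other edge, $x_i$ contributes $1/(8n)$. The example $x_0$ contributes no more, because its probability is at least as large and changes by the same amount. By Equation 8, the training sets are within total variation $1/2$, so Equation 7 applies with $\gamma=0$.

We next construct a prior suited to the loss. For $1\le j\le K$, set

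$$\kappa=\frac{F_{\max}(K)}{2\Gamma\,24^p},\qquad\eta_j=\max\{u\in[0,1]:\varphi(u)\le\kappa/j^2\},\qquad W_j=1+\sum_{q\le j}q\,\eta_q.$$

Equation 3 forces $\sum_j\eta_j<1/24$. We claim that

$$u\le\eta_j+4W_j\varphi(u)/\kappa\qquad\text{for all }u\in[0,1].\tag{9}$$

Only $u>\eta_j$ needs checking. Let $q\le j$ be the least index with $u>\eta_q$, so that $\varphi(u)>\kappa/q^2$. If $q=1$, then $W_j\ge1\ge uq^2/4$. If $q\ge2$, then $W_j\ge uq(q-1)/2\ge uq^2/4$. This proves Equation 9.

Since $\sum_{j\ge q}j^{-2}\le2/q$, we have $\sum_jW_j/j^2\le2+2\sum_j\eta_j<3$. There is therefore a distribution $\mu$ on $\Theta$ with

$$\mu(a)\ge\frac{W_{|a|}}{12a^2}\ \text{ for all }a,\qquad\mu(K),\ \mu(-K)\ge\tfrac14.$$

Draw the $\theta_i$ independently from $\mu$, and consider any learner with $\bar B\le b$ on all problems.

Fix $i$ and condition on the other coordinates. Let $\hat y_a$ and $V_a$ be the main prediction and the variance on $x_i$ when $\theta_i=a$. Call $i$ *good* if $\hat y_K\ge3/4$ and $\hat y_{-K}\le1/4$.

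If $i$ is not good, the conditional expected contribution of $x_i$ to $\bar B$ is at least

$$\frac14\cdot\frac{K^2}{8n}\cdot\varphi(1/4)\ge\frac{K^2}{32\Gamma^2n}.$$

The expected number of such $i$ is thus at most $k/4$.

If $i$ is good, the absolute changes $\Delta_e$ of $\hat y$ along the edges sum to at least $1/2$. Apply Equation 9 to each $\Delta_e/2$, and then Equation 7. Since $W_j$ is nondecreasing and each vertex lies on at most two edges,

$$\frac14\le3\sum_j\eta_j+\frac4\kappa\sum_eW_{j(e)}\varphi(\Delta_e/2)\le\frac18+\frac{32}\kappa\sum_aW_{|a|}V_a.$$

The conditional expected contribution of $x_i$ to $\bar V$ is then

$$\sum_a\mu(a)\frac{a^2}{8n}V_a\ge\frac1{96n}\sum_aW_{|a|}V_a\ge\frac{\kappa}{96\cdot256\,n}.$$

Summing over $i$ shows that the prior mean of $\bar V$ is at least $ckF_{\max}(K)/n$. □

Here each example occupies one position on the path at a time. When the class contains long chains of thresholds, a single problem can occupy every position at once. This is why the next theorem has a sum in place of a maximum.

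**Definition 5** *$\mathcal H$* contains $k$ independent thresholds *if, for every $N$, there are examples $x_{i,q}$, $1\le i\le k$, $1\le q\le N$, with the following property. For all $q_1,\dots,q_k\in\{0,\dots,N\}$, some $h\in\mathcal H$ has $h(x_{i,q})=1$ exactly when $q>q_i$.*

We call $i$ the *chain* of the example and $q$ its *position*. Necessarily $k\le d$. Every class with $\ell=\infty$ satisfies the definition with $k=1$. This is a theorem of Shelah; see Alon, Livni, Malliaris and Moran (2019). Halfspaces in $\mathbb R^k$ satisfy it with $k$ chains, placed along the coordinate axes.

**Theorem 3** *Let $\mathcal H$ contain $k$ independent thresholds, and let $K$ be a positive integer with $kK^2\le4n$. If $b\le kK^2/(128\Gamma^2n)$, then $V^*(n,b)\ge ckF_{\rm sum}(K)/n$.*

*Proof.* Fix a learner with $\bar B\le b$ on all problems, and define it arbitrarily on unrealizable inputs. Put $\gamma=1/(8K)$ and $M=16(n+1)^2$. We first find examples on which the learner depends on positions almost only through their order.

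A *pattern* specifies the chains of the $n$ training examples and the test example, the training labels, and a linear order of all $n+1$ examples. A pattern and a set of $n+1$ positions determine an input, by assigning the positions in that order. Color each set of $n+1$ positions by listing, for every pattern, the distribution of $\lfloor y/\gamma\rfloor$. Record each distribution only by its cell in a fixed finite partition whose cells have total variation diameter at most $1/16$. There are finitely many colors, independently of $N$. By Ramsey's theorem, for large $N$ there are $2kM$ positions all of whose $(n+1)$-subsets have the same color.

Divide these positions into $k$ consecutive runs of length $2M$, and use the $i$th run in chain $i$. For $u\in(-1,1)$, let $x(i,u)$ be example number $\lceil M(1+u)\rceil$ of that run. Our problem draws $i$ and $u$ uniformly, and labels $x(i,u)$ with 1 exactly when $u>0$.

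Fix a test example $x(i,u)$. Form the pattern of the input by ordering the pairs (chain, real coordinate) lexicographically. The $n+1$ examples are distinct except with probability at most $1/16$. Hence the distribution of $\lfloor y/\gamma\rfloor$ is within total variation $1/8$ of that of a fixed randomized function of the pattern.

Let the *type* of a training example consist of its chain, its label, and whether it comes before or after the test example. Given the types, the pattern is obtained by sorting by chain, then by before or after, then by label, and ordering equal types uniformly at random. This rule does not involve $u$. Only the four types in chain $i$ have probabilities that depend on $u$. Multiplied by $2k$, these probabilities are:

| | 0, before | 0, after | 1, before | 1, after |
|---|---|---|---|---|
| $u>0$ | $1$ | $0$ | $u$ | $1-u$ |
| $u<0$ | $1+u$ | $-u$ | $0$ | $1$ |

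For $\tau\in[1/2,1]$ and $a\in\Theta$, define

$$u_a=\mathrm{sign}(a)\,\rho\,(|a|-1+\tau)^2,\qquad\rho=\frac k{8n},$$

so that $|u_a|\le1/2$. For $0\le u,u'\le1/2$ we have $|\sqrt{1-u}-\sqrt{1-u'}|\le|\sqrt u-\sqrt{u'}|$. Along an edge of $\Theta$, the square root of each entry in the table therefore changes by at most $\sqrt\rho$. The type distributions thus satisfy $\mathrm{Hel}^2\le4\rho/(2k)=1/(4n)$.

By Equation 8, the two patterns are within total variation $1/2$. The two values of $\lfloor y/\gamma\rfloor$ are then within total variation $3/4$. So Equation 7 applies to the test examples $x(i,u_a)$ at the ends of every edge.

Write $\hat y_a$, $B_a$ and $V_a$ for the main prediction, bias and variance on $x(i,u_a)$. As $\tau$ varies, the $u_a$ sweep out disjoint intervals, with $|du_a/d\tau|\ge\rho|a|$. Consequently

$$\bar V\ge\frac1{16n}\sum_{i=1}^k\int_{1/2}^1\sum_a|a|V_a\,d\tau,\tag{10}$$

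and the same inequality holds for bias.

Call $(i,\tau)$ *good* if $\hat y_a\ge3/4$ for some $a>0$ and $\hat y_{a'}\le1/4$ for some $a'<0$. For any other pair, $\sum_a|a|B_a\ge K^2/(2\Gamma^2)$. The bias version of Equation 10 shows that those pairs have measure at most $k/4$. All pairs together have measure $k/2$, so the good ones have measure at least $k/4$.

For a good pair, the absolute changes $\Delta_e$ of $\hat y$ sum to at least $1/2$. Hence $\sum_e(\Delta_e-\gamma)_+/2\ge1/8$. Let $z_j$ be the largest of these terms among edges of index $j$, or zero if there is no such edge. Then $\sum_jz_j\ge1/24$, and Equations 7 and 3 give

$$\sum_a|a|V_a\ge\frac18\sum_jj\,\varphi(z_j)\ge cF_{\rm sum}(K).$$

Substituting in Equation 10 completes the proof. □

The three theorems together establish Equation 2.

**Theorem 4** *For a regular loss, a class of at least three concepts, and $Cd/n\le b\le b_0:=1/(128\Gamma^2)$,*

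$$c\,\frac dn\,F_{\max}\big(\sqrt{nb/d}\big)\le V^*(n,b)\le C\,\frac dn\,F_{\rm sum}\big(\sqrt{nb/d}\big).$$

*In the same range:*

*(a) If $\ell<\infty$ and $b\ge C\ell/n$, then $V^*(n,b)\le C(\ell/n)F_{\max}(\sqrt{nb/\ell})$.*

*(b) If $\mathcal H$ contains $k$ independent thresholds, then $V^*(n,b)\ge c(k/n)F_{\rm sum}(\sqrt{nb/k})$.*

*In particular, Equation 2 holds for $C'/n\le b\le b_0$, where $C'$ and the implied constants depend only on $\mathcal H$ and $\Gamma$.*

*Proof.* Let $C_1\ge1$ be the constant of Theorem 1. For the upper bounds, use that theorem with $K=\lfloor\sqrt{nb/(C_1d)}\rfloor$, or with $\ell$ in place of $d$. For the lower bounds, use Theorem 2 or 3 with $K=\lceil\sqrt{128\Gamma^2nb/k}\rceil$. This is allowed because $kK^2\le512\Gamma^2nb\le4n$. In Theorem 2 we have $d/2\le k\le d$. The remark after Equation 3 absorbs all constant factors in $K$. □

## 3 Properties of the Trade-off

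We first evaluate the formula for the losses Domingos discusses, including the powers to which his decomposition does not apply.

**Theorem 5** *In the ranges of Theorem 4, $V^*(n,b)$ has the following orders.*

| Loss | Class | Least variance | Constants depend on |
|---|---|---|---|
| Zero-one | any | $d/n$ | nothing |
| Power $\alpha<2$ | any | $d/n$ | $\alpha$ |
| Squared | $\ell<\infty$ | $1/(n\log^2(nb))$ | $\mathcal H$ |
| Squared | $\ell=\infty$ | $1/(n\log(nb))$ | $\mathcal H$ |
| Squared | halfspaces in $\mathbb R^k$ | $k/(n\log(nb/k))$ | nothing |
| Power $\alpha>2$ | any | $b\,(d/(nb))^{\alpha/2}$ | $\alpha$ |

*Proof.* Under zero-one loss, $F_{\max}=F_{\rm sum}=1$. For $\varphi(u)=u^\alpha$, making all the terms $j^2\delta_j^\alpha$ equal is optimal, so

$$F_{\max}(K)=\Big(\sum_{j\le K}j^{-2/\alpha}\Big)^{-\alpha}.$$

For $\alpha<2$ this is bounded away from zero, while $F_{\rm sum}\le1$. For $\alpha\ge2$, Hölder's inequality gives

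$$F_{\rm sum}(K)=\Big(\sum_{j\le K}j^{-1/(\alpha-1)}\Big)^{-(\alpha-1)},$$

attained when $\delta_j$ is proportional to $j^{-1/(\alpha-1)}$. At $\alpha=2$ the two quantities have orders $1/\log^2(2K)$ and $1/\log(2K)$. For $\alpha>2$ both have order $K^{2-\alpha}$. Now apply Theorem 4, recalling that $d=k+1$ for halfspaces. □

The first row is attained with predictions in $\{0,1\}$, by the staircase $(1,0,\dots,0)$. The boundary at $\alpha=2$ can be located more finely.

**Theorem 6** *Under the assumptions of Theorem 4, fix $b\in(0,b_0]$ and let $n\to\infty$. If $\ell<\infty$, then $V^*(n,b)=o(1/n)$ exactly when*

$$\int_0^1\frac{du}{\sqrt{\varphi(u)}}=\infty.$$

*If $\ell=\infty$, then $V^*(n,b)=o(1/n)$ exactly when*

$$\int_0^1\frac{u\,du}{\varphi(u)}=\infty.$$

*When the relevant integral is finite, $V^*(n,b)=\Theta(1/n)$.*

*Proof.* By Equation 2, it suffices to decide when the nonincreasing sequences $F_{\max}$ and $F_{\rm sum}$ tend to zero.

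A staircase optimal for $F_{\max}(K)$ has at most $\sqrt{F_{\max}(K)/\varphi(u)}$ steps larger than $u$. Integrating over $u$ gives $1\le\sqrt{F_{\max}(K)}\int_0^1\varphi^{-1/2}$.

Conversely, suppose this integral diverges. For any $\kappa>0$, define $\eta_j$ as in Theorem 2, now for all $j\ge1$. Then $\sum_j\eta_j=\int_0^1\lfloor\sqrt{\kappa/\varphi(u)}\rfloor\,du=\infty$. Scaling down a long enough initial segment gives a staircase that shows $F_{\max}(K)\le\kappa$.

For the second test, put $\nu_i=2^{-i}/\varphi(2^{-i})$. By doubling, the integral is finite exactly when $J=\sum_{i\ge0}2^{-i}\nu_i$ is. A staircase with $k_i$ steps in $(2^{-i-1},2^{-i}]$ has $\sum_ik_i2^{-i}\ge1$. By the Cauchy–Schwarz inequality,

$$\sum_jj\varphi(\delta_j)\ge\frac1{2\Gamma}\sum_ik_i^2\varphi(2^{-i})\ge\frac1{2\Gamma J}.$$

Conversely, let $J=\infty$ and $\lambda>0$. Take $\lfloor\lambda\nu_i\rfloor$ steps of size $2^{-i}$ for $i=0,1,\dots$, stopping as soon as their sum reaches 1. The available steps have infinite sum, and each partial sum is a multiple of the next step, so 1 is reached exactly. If $k_i$ steps of size $2^{-i}$ are used, then

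$$\sum_jj\varphi(\delta_j)\le\sum_ik_i\varphi(2^{-i})\sum_{i'\le i}k_{i'}\le\lambda\sum_i2^{-i}\sum_{i'\le i}k_{i'}=2\lambda.\qquad\square$$

For $\varphi(u)=(u\ln(e/u))^2$ on $(0,1]$, only the first integral diverges. Under this loss, a fixed small bias buys more than a constant factor precisely for the classes of finite Littlestone dimension.

So far the bias budget has been at most a small constant. Under zero-one loss this restriction can be removed, because low variance forces the bias to vanish on a nearby distribution.

**Theorem 7** *Consider zero-one loss and a learner that predicts in $\{0,1\}$. Let $T$ be a finite set of examples with fixed labels. Suppose that $\bar B<1$ and $\bar V\le v$ for every distribution on $T$. Then, for every distribution $P$ on $T$ and every $s\in(2v,1]$, there is a distribution $Q$ on $T$ such that training on $(1-s)P+sQ$ gives*

$$P_D(y=t)\ge1-v/s>1/2\qquad\text{on every }x\in T.$$

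*Proof.* Let $\sigma\in[s,1]$ and let $Q$ be a distribution on $T$. Let $\pi_x$ be the probability of a correct prediction on $x$ after training on $(1-\sigma)P+\sigma Q$. It is a polynomial in $(\sigma,Q)$. Put $\lambda=\min_x\pi_x$.

Map $\sigma$ to the point of $[s,1]$ nearest to $\sigma+1/2-\lambda$, and map $Q$ to the Euclidean projection of $Q-\pi$ onto the probability simplex. This map is continuous, so Brouwer's theorem gives a fixed point.

At the fixed point, $Q$ minimizes $\sum_xQ'(x)\pi_x$ over distributions $Q'$. It is therefore supported on examples with $\pi_x=\lambda$. Since $V(x)=\min(\pi_x,1-\pi_x)$,

$$v\ge\sigma\min(\lambda,1-\lambda).\tag{11}$$

As $\sigma>2v$, this excludes $\lambda=1/2$. If $\lambda<1/2$, the fixed-point condition forces $\sigma=1$. The learner is then biased on the whole support of the distribution, contrary to $\bar B<1$. Thus $\lambda>1/2$, which forces $\sigma=s$. Equation 11 now gives $1-\lambda\le v/s$. □

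In Domingos's terms, moving slightly more than $2v$ of the probability mass makes the learner unbiased, or equivalently order-correct, on all of $T$. On the perturbed problem its entire loss is variance. The perturbation depends on the target and may reveal information about it, but the next proof shows that it reveals too little.

**Theorem 8** *Consider zero-one loss and a learner that predicts in $\{0,1\}$ and has $\bar B<1$ on every problem. If $2\le d<\infty$, then*

$$\sup\bar V\ge\min\Big(\frac14,\frac{d-1}{200n}\Big),$$

*where the supremum is over problems. If $d=\infty$, then $\sup\bar V=1/2$, the largest possible value.*

*Proof.* Suppose $\sup\bar V<v<1/2$, and let $s\in(2v,1]$. Take a shattered set $x_0,\dots,x_k$. Fix the label of $x_0$, and draw the labeling $h$ of the others uniformly. For each $h$, train on the distribution that Theorem 7 provides when $P$ is concentrated on $x_0$.

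Let $N$ list how often each of the $2k$ labeled examples $(x_i,0),(x_i,1)$, $i\ge1$, occurs in the training set. The expected total of these counts is at most $ns$. Given $N$, the training set is in uniformly random order, independently of $h$. Each label can therefore be recovered from $N$ with error probability at most $v/s$. By Fano's inequality, the entropy of $N$ is at least $k(1-H_2(v/s))$ bits, where $H_2$ is the binary entropy function.

A nonnegative integer variable with mean $z$ has entropy at most $\Lambda(z)=(1+z)\log_2(1+z)-z\log_2z$. This function is increasing and concave, so

$$1-H_2(v/s)\le2\Lambda\big(ns/(2k)\big).\tag{12}$$

If the first claim fails, take $k=d-1$, $v<\min(1/4,k/(200n))$ and $s=4v$. The left side of Equation 12 exceeds $0.18$. The right side is at most $2\Lambda(0.01)<0.17$, a contradiction.

If $d=\infty$, take $s=1$ and let $k\to\infty$. The right side tends to zero, which contradicts $v<1/2$. □

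The hypothesis cannot be relaxed to $\bar B\le1$, since a constant classifier has no variance. These are worst-case statements, and they are compatible with useful trade-offs on individual datasets.

## 4 Related Work

Our definitions of bias and variance are those of Domingos (2000), whose zero-one decomposition builds on Kong and Dietterich (1995). Heskes (2025) characterized the continuous losses with a clean additive decomposition. Our results do not require a decomposition to exist.

Ehrenfeucht, Haussler, Kearns and Valiant (1989) proved the $\Omega(d/n)$ lower bound for zero-one loss, using one heavy example and many light ones. Theorem 2 starts from their construction and spreads the light probabilities over many scales. Theorems 5 and 8 show that the same order of lower bound holds for variance alone, even when the loss is allowed to be much larger.

The closest earlier lower bounds on trade-offs are those of Low (1995) and Derumigny and Schmidt-Hieber (2023a), for squared loss in Gaussian white noise and other estimation models. Derumigny and Schmidt-Hieber (2023b) also treat mean absolute deviation. Comparing nearby distributions and chaining the comparisons along a path are ideas found in this work, and Equation 7 is an elementary inequality of the same kind. These papers do not treat distribution-free concept learning. To our knowledge, matching bounds in that setting were not known for any of the losses in Theorem 5.

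Kur, Putterman and Rakhlin (2023) bound the variance of least squares over convex classes by the minimax rate, under suitable assumptions. They also use Brouwer's theorem to find a target with small bias. Theorem 7 instead keeps the target and changes the example distribution. Eaton et al. (2026) give upper bounds on the squared disagreement between independent runs, which is twice the variance, for several standard algorithms.

Topological arguments are established tools in the study of replicability (Chase, Moran & Yehudayoff, 2023). Hopkins, Impagliazzo and Ye (2025) use one to show that approximately replicable learning needs shared randomness. Their requirements cover noisy distributions, whereas we constrain only average variance on noise-free problems.

The Ramsey reduction in Theorem 3 is adapted from the privacy lower bound of Alon et al. (2019). The ensemble of Theorem 1 combines subsample aggregation (Breiman, 1996; Bühlmann & Yu, 2002) with softened votes, a device also used for private prediction by Dwork and Feldman (2018). Under squared loss its weights are a discrete form of the logarithmic cutoff of planar potential theory. Placing weight on the hardest examples, as in Theorem 7, is familiar from boosting (Freund & Schapire, 1996).

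## 5 Future Work

Our bounds do not cover bias budgets below order $d/n$, noisy labels, or a fixed example distribution. Under squared loss they give the dependence on $n$ and $b$ for every class considered, but not always the dependence on the class. For example, when $\ell$ is finite, we place the coefficient of $1/(n\log^2n)$ only between constant multiples of $d$ and $\ell$. It would also be useful to test whether mixing several subsample sizes stabilizes practical ensembles.

## 6 Conclusion

For noise-free two-class learning under a regular loss, and for bias budgets between order $1/n$ and a small constant, the least worst-case variance is given up to constants by an optimal staircase. Bias buys only a constant factor under zero-one and absolute loss, logarithmic factors under squared loss, and polynomial factors under higher powers. Domingos's definitions apply equally to all of these losses, but the trade-offs they describe are very different.
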